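\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Optimal accuracy of reduced models for a wave equation\\ coupled with a fast heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arias, Cerpa and Marx proved a Tikhonov theorem for a damped wave equation coupled at the boundary with a heat equation of time scale $\eps$. We study how accurately any model involving only the wave state can propagate solutions of unit initial energy between two fixed times $0<s<T\le2$. If the damping coefficient $a$ is not $1$, the best error has exact order $e^{-\nu s/\eps}$, where $\nu$ is the first heat eigenvalue, and this order is attained on a slow manifold. If $a=1$, a value excluded in their work, no bounded operator on the wave space has an invariant graph, whatever $\eps$ is. The best error of $M$-Lipschitz models is then asymptotic to $K\eps(\log M)^{-3/2}$, with an explicit $K$, as $\eps\to0$, $M\to\infty$ and $\eps\log M\to0$. For the velocity coupling that these authors left open, we compute the limit of the best error under a small-gain condition that ensures uniform exponential stability. This limit can be arbitrarily close to $1$.
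\end{abstract}

\section{Introduction}

Wave and heat equations interact in models of thermoelasticity, of fluid-structure interaction and of earthquake control; see \cite{ACM,DLM} and their references. When diffusion is much faster than propagation, one would like to eliminate the heat variable and keep a closed equation for the wave.

For linear ODEs with a stable fast part, this can be done with any algebraic order of accuracy. The singular perturbation method (SPM) replaces the fast variable by its quasi steady-state, and Tikhonov's theorem justifies the resulting reduced order system. That system is the first term of an exact one. Indeed, Chang's transformation produces an invariant graph over the slow variables, the slow manifold, which attracts all solutions at the fast rate \cite{Chang,KKO}. The nonlinear theory is due to Fenichel \cite{Fenichel}.

For PDEs, the control literature has mainly asked whether the SPM predicts stability and gives a first approximation; see \cite{TM,CP,AMM,WF} for positive and negative answers. Slow manifolds were constructed for the Maxwell--Bloch equations in \cite{MH} and for abstract evolution equations in \cite{HK}. The latter paper points out that normal hyperbolicity fails when the slow equation is parabolic, and resonances at countably many values of $\eps$ appear in \cite[Example 4.1]{EHK}. Spectral obstructions to inertial manifolds are surveyed in \cite{Zelik}, and limits of reduction for coupled diffusions are considered in \cite{Ishizaka}. A heat-wave cascade, without feedback or small parameter, is decoupled through a Sylvester equation in \cite{DLM}.

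The closest work is that of Arias, Cerpa and Marx \cite{ACM}, and our aim is to find how far their Tikhonov approximation can be improved. We consider
\begin{equation}\label{system}
\begin{cases}
u_{tt}=u_{xx},\qquad \eps p_t=p_{xx}, & (x,t)\in(0,1)\times(0,\infty),\\
u(0,t)=0,\qquad u_x(1,t)=-au_t(1,t)+bp(0,t), & t\in(0,\infty),\\
p_x(0,t)=cp(0,t),\qquad p_x(1,t)=d\,j(t), & t\in(0,\infty),
\end{cases}
\end{equation}
where throughout $a>0$, $c>0$, $bd\ne0$ and $\eps>0$, with one of the couplings
\[
\text{(P)}\quad j(t)=u(1,t),\qquad\qquad \text{(V)}\quad j(t)=u_t(1,t).
\]
The reduced order system is the wave equation obtained by replacing $p(0,t)$ with $\frac dc j(t)$. For (P), exponential stability and a Tikhonov theorem are proved in \cite{ACM} under conditions that include $a\ne1$. The Tikhonov theorem is stated there for data that are small with $\eps$; since the system is linear, we normalize the data instead. The coupling (V) is proposed in \cite[Section 5]{ACM} as an open problem.

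The wave state $w(t)=(u(\cdot,t),u_t(\cdot,t))$ belongs to $X=\{(u,v)\in H^1(0,1)\times L^2(0,1):u(0)=0\}$. We write $p(t)=p(\cdot,t)$, denote the initial condition by $z=(w_0,p_0)$, and set
\[
\norm{(u,v)}^2=\frac12\int_0^1(u_x^2+v^2)\,dx,\qquad \norm{z}_\eps^2=\norm{w_0}^2+\eps\norm{p_0}^2_{L^2(0,1)}.
\]
The weight $\eps$ is the one used in \cite{ACM}. We fix two times $0<s<T\le 2$, so that we look after the initial layer and within one round trip of the wave. Any closed model, linear or not and autonomous or not, has a transition map $\Phi:X\to X$ from time $s$ to time $T$. The best possible error is therefore
\begin{equation}\label{error}
\E(\eps,M)=\inf_{\operatorname{Lip}\Phi\le M}\ \sup_{\norm z_\eps\le1}\norm{w(T)-\Phi(w(s))},\qquad 0<M\le\infty,
\end{equation}
where $M=\infty$ allows all maps. This quantity also limits estimates of Tikhonov type, however the model is initialized. If every $w$ in \eqref{error} is within $r$ of some orbit of an $M$-Lipschitz model at the times $s$ and $T$, then $\E(\eps,M)\le(1+M)r$.

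The boundary-layer system enters through its transfer function
\[
G(\lambda)=\frac1{D(\lambda)},\qquad D(\lambda)=\sqrt\lambda\sinh\sqrt\lambda+c\cosh\sqrt\lambda .
\]
We denote by $g$ the inverse Laplace transform of $G$ and by $-\nu<0$ the largest zero of $D$. For $H\in H^\infty$, the space of bounded holomorphic functions on $\re\lambda>0$, we write $H(\partial)$ for the Fourier multiplier on $L^2(\R)$ with symbol $H(i\omega)$.

Our first result says that for $a\neq1$ the approximation can be improved beyond all orders, and it gives the exact order at which the improvement stops.

\begin{theorem}\label{thm1}
Consider \textup{(P)} with $a\ne1$. There are $C,\eps^\ast>0$ such that the following holds for $\eps\in(0,\eps^\ast)$.
\begin{itemize}
\item[(i)] There is a bounded linear operator $h_\eps:X\to L^2(0,1)$, with $\sqrt\eps\norm{h_\eps}\le C$, such that every solution satisfies
\[
\norm{p(t)-h_\eps w(t)}_{L^2(0,1)}\le Ce^{-(\nu/\eps-C)t}\norm{p_0-h_\eps w_0}_{L^2(0,1)},\qquad\forall t\ge0 .
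\]
In particular, the graph of $h_\eps$ is invariant.
\item[(ii)] For every $M\in[C,\infty]$ we have $C^{-1}e^{-\nu s/\eps}\le\E(\eps,M)\le Ce^{-\nu s/\eps}$. The upper bound is achieved by the semigroup induced on the graph.
\end{itemize}
\end{theorem}

For $a=1$ the uncoupled wave leaves the interval without reflection. Our main result shows that this value is a true exception.

\begin{theorem}\label{thm2}
Consider \textup{(P)} with $a=1$.
\begin{itemize}
\item[(i)] For every $\eps>0$, no bounded linear operator $h:X\to L^2(0,1)$ has a graph that is invariant under \eqref{system}.
\item[(ii)] For finite $M$,
\[
\liminf_{\eps\to0,\ M\to\infty}\frac{(\log M)^{3/2}}{\eps}\,\E(\eps,M)\ \ge\ K:=\frac{\abs{bd}\,\norm g_{L^2(0,\infty)}}{4\sqrt3\,\pi^{3/2}} .
\]
If $\eps\to0$ and $M\to\infty$ with $\eps\log M\to0$, then $\E(\eps,M)=(K+o(1))\,\eps(\log M)^{-3/2}$, and linear maps achieve this accuracy.
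\end{itemize}
\end{theorem}

\begin{remark}
The reduced order system has error $O(\eps)$ in the sense of \eqref{error}, by Lemma \ref{emission} below. For $a=1$ it is thus of optimal order among all models whose Lipschitz constants stay bounded. An error $O(\eps^{1+\beta})$ with $\beta>0$ requires $M\ge\exp(C^{-1}\eps^{-2\beta/3})$. Part (i) also excludes invariant graphs of nonlinear maps that vanish and are Fr\'echet differentiable at the origin, because the derivative would have an invariant graph. Neither theorem needs a stability assumption.
\end{remark}

For (V) the obstruction is stronger and occurs on an open set of parameters. Assume $\abs{bd}<ac$ and define
\[
N(\lambda)=1-a+bd\,G(\lambda),\qquad R(\lambda)=\frac{N(\lambda)}{2-N(\lambda)} .
\]
Let $\cK$ be the space of real functions in the span of the functions $\tau^ne^{\lambda\tau}\one_{\tau<0}$, where $\lambda$ is a zero of $N$ with $\re\lambda>0$ and $n\ge0$ is smaller than its multiplicity. It has finite dimension, and we set
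\[
\rho=\max\big\{\norm{R(\partial)\xi}_{L^2(\R)}:\ \xi\in\cK,\ \norm\xi_{L^2(\R)}\le1\big\}.
\]

\begin{theorem}\label{thm3}
Consider \textup{(V)} with $\abs{bd}<ac$. Then \eqref{system} is exponentially stable in the norm $\norm\cdot_\eps$, uniformly in $\eps\in(0,1]$, and the following holds.
\begin{itemize}
\item[(i)] $\E(\eps,M)\to\rho$ as $\eps\to0$ and $M\to\infty$, the value $M=\infty$ being allowed.
\item[(ii)] $\rho>0$ if and only if $N$ has a zero with $\re\lambda>0$. This is the case whenever $1$ lies strictly between $a$ and the reduced damping $a-\frac{bd}c$. For fixed $c$ and $bd=c(a-a^{-1})$, we have $\rho\to1$ as $a\to\infty$.
\item[(iii)] If $a\ne1$ and $N$ has no zero with $\re\lambda\ge0$, then there are $C,\kappa>0$ such that $\E(\eps,C)\le Ce^{-\kappa s/\eps}$ for small $\eps$.
\end{itemize}
\end{theorem}

\begin{remark}
The lower bound in (i) comes from waves that vanish identically at time $s$ and then reappear with asymptotically a fraction $\rho^2$ of the initial energy. No closed model can distinguish them from zero. This happens although the reduced order, boundary-layer and full systems are all exponentially stable.
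\end{remark}

The graph in Theorem \ref{thm1} is obtained by the classical Lyapunov--Perron method. To our knowledge, the lower bounds, their sharpness and the nonexistence result are new. Definition \eqref{error} follows the theory of optimal recovery \cite{Stechkin,MR}. Theorem \ref{thm2}(ii) rests on a sideways heat problem, for which logarithmic estimates are classical \cite{Carasso,Tautenhahn}. Here only past measurements are available, and we treat them with outer functions, as in Wiener's prediction theory \cite{Wiener}.

Section \ref{any} represents the solutions and proves Theorem \ref{thm2}(i). Section \ref{small} proves Theorems \ref{thm1} and \ref{thm3}(iii). Section \ref{tikh} shows that the boundary-layer system acts as a delay on measurements of finite precision, and completes the proofs of Theorems \ref{thm2} and \ref{thm3}. Section \ref{concl} lists open problems, and the appendix contains two elementary lemmas. Except in Section \ref{nograph}, we take $\eps\le1$, and the constants $C$ depend only on $a,b,c,d,s,T$.

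\section{Well-posedness and invariant graphs for any $\eps$}\label{any}

\subsection{Well-posedness}

Let $A=\partial_{xx}$ in $L^2(0,1)$, with the conditions $q'(0)=cq(0)$ and $q'(1)=0$. Its eigenvalues are the zeros $-\nu_n$ of $D$, where $\sqrt{\nu_n}\in((n-1)\pi,(n-\frac12)\pi)$ and $\nu_1=\nu$. The normalized eigenfunctions $e_n$ are multiples of $\cos(\sqrt{\nu_n}(1-x))$ and are uniformly bounded. We set
\[
\psi_\lambda(x)=\cosh(\sqrt\lambda x)+c\,\frac{\sinh(\sqrt\lambda x)}{\sqrt\lambda},\qquad
k(\tau)=\sum_ne_n(1)e^{-\nu_n\tau}e_n,\qquad F_q(t)=(e^{tA/\eps}q)(0),
\]
with $F_q(t)=0$ for $t<0$. Note that $\psi_\lambda(0)=1$, $\psi_\lambda'(0)=c$ and $\psi_\lambda'(1)=D(\lambda)$. The eigenfunction expansions give
\begin{equation}\label{heatbounds}
\norm{k(\tau)}\le C(1+\tau^{-1/4})e^{-\nu\tau},\qquad \abs{F_q(\eps\tau)}\le C(1+\tau^{-1/4})e^{-\nu\tau}\norm q,\qquad\tau>0,
\end{equation}
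where heat states are measured in $L^2(0,1)$.

By Hadamard's theorem, $D(\lambda)=c\prod_n(1+\lambda/\nu_n)$. Hence, for $\kappa\in[0,\nu)$, we have $\abs{G(\lambda)}\le G(-\kappa)$ on $\re\lambda\ge-\kappa$, and $\abs{G(i\omega-\kappa)}$ decreases with $\abs\omega$. The explicit formula for $D$ gives
\begin{equation}\label{Gasym}
-\log\abs{G(i\omega-\kappa)}=\sqrt{\abs\omega/2}+O(\log(2+\abs\omega)).
\end{equation}
The function $g(\tau)=k(\tau)(0)$, extended by zero to $\tau\le0$, has Laplace transform $G$. It is therefore smooth on $\R$, with $\abs g+\abs{g'}\le Ce^{-\nu\tau}$ and $\int g=1/c$.

Put $g_\eps(t)=\eps^{-1}g(t/\eps)$ and
\[
\cP[j](t)=\frac d\eps\int_{-\infty}^tk\Big(\frac{t-t'}\eps\Big)j(t')\,dt'.
\]
For any extension of $j$ to negative times for which this integral converges absolutely, Duhamel's formula reads
\begin{equation}\label{heat}
p(t)=e^{tA/\eps}q+\cP[j](t),\qquad p(0,t)=F_q(t)+d\,(g_\eps*j)(t),\qquad q=p_0-\cP[j](0).
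\end{equation}

For the wave we write $u(x,t)=\int_{t-1-x}^{t-1+x}\phi$. This identifies $w(t)$ with $\phi(t+\cdot)\in L^2(-2,0)$. With $y(t)=u(1,t)$, we get
\begin{equation}\label{wave}
\norm{w(t)}=\norm\phi_{L^2(t-2,t)},\qquad y(t)=\int_{t-2}^t\phi,\qquad y'(t)=\phi(t)-\phi(t-2).
\end{equation}
The condition at $x=1$ becomes
\begin{equation}\label{bc}
(1+a)\phi(t)+(1-a)\phi(t-2)=2\phi(t)-(1-a)y'(t)=b\,p(0,t).
\end{equation}
On successive intervals of length $2$, equations \eqref{heat}--\eqref{bc} form a Volterra equation of the second kind for $\phi$, with bounded kernel. For both couplings it has a unique solution in $L^2_{\rm loc}$. This defines the mild solution of \eqref{system} and a strongly continuous semigroup $S_\eps(t)$ on $X\times L^2(0,1)$.

\begin{lemma}\label{emission}
Consider \textup{(P)}. For $0\le t\le2$,
\begin{equation}\label{em}
\Big|\,\norm{w(t)}-\frac{\abs b}{1+a}\norm{F_{p_0}}_{L^2(0,t)}\Big|\le C\big(\norm{w_0}+\norm{F_{p_0}}_{L^1(0,t)}\big).
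\end{equation}
In particular, $\norm{w(t)}\le C\norm z_\eps$. Moreover, the transition map $\Phi_0$ of the reduced order system satisfies $\norm{w(T)-\Phi_0w(s)}\le C\eps\norm z_\eps$.
\end{lemma}

\begin{proof}
Extend $j=y$ by zero. Then $\abs{(g_\eps*y)(t)}\le\norm g_{L^1}\norm\phi_{L^1(-2,t)}$. By \eqref{bc} and Gronwall's lemma, $\norm\phi_{L^1(-2,t)}$ is bounded by the right-hand side of \eqref{em}. By \eqref{bc} again, so is $\norm{\phi-\frac b{1+a}F_{p_0}}_{L^2(-2,t)}$. This proves \eqref{em}, and the bound on $w(t)$ follows from \eqref{heatbounds}.

Now extend $y$ by the constant $y(0)$, and let $f=p(0,\cdot)-\frac dcy=F_q+d(g_\eps*y-y/c)$. Since $\int g=1/c$, Minkowski's inequality gives
\[
\norm f_{L^2(s,T)}\le Ce^{-\nu s/\eps}\norm z_\eps+C\eps\norm{y'}_{L^2(0,T)}\le C\eps\norm z_\eps .
\]
The difference $\chi$ between $\phi$ and the profile of the reduced solution issued from $w(s)$ vanishes on $(s-2,s)$. On $(s,T)$ it solves $(1+a)\chi(t)=bf(t)+\frac{bd}c\int_s^t\chi$, and Gronwall's lemma ends the proof.
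\end{proof}

We will use repeatedly that $H(\partial)$ is causal for $H\in H^\infty$, so that $\norm{H(\partial)f}_{L^2(-\infty,t)}\le\norm H_\infty\norm f_{L^2(-\infty,t)}$.

\begin{lemma}\label{velocity}
Consider \textup{(V)} with $\abs{bd}<ac$. There is $\kappa\in(0,\nu)$ such that $r:=\sup_{\re\lambda\ge-\kappa}\abs{R(\lambda)}<1$. The operator $R(\partial)$ is a multiple of the identity plus the convolution with a causal kernel that is $O(e^{-\kappa\tau})$. For $t>0$,
\begin{equation}\label{reflect}
\phi=-R(\eps\partial)\big[\phi(\cdot-2)\one_{t>0}\big]+\tfrac b2\big(1+R(\eps\partial)\big)F_{p_0}.
\end{equation}
Finally, $\norm{S_\eps(t)z}_\eps\le Ce^{-\alpha t}\norm z_\eps$ for some $\alpha>0$ independent of $\eps\le1$.
\end{lemma}

\begin{proof}
Choose $\kappa$ with $\abs{bd}G(-\kappa)<a$. On $\re\lambda\ge-\kappa$, the function $Z=a-bdG$ takes its values in a compact subset of the open right half-plane, and $R=(1-Z)/(1+Z)$. Hence $r<1$. Also $R-\frac{1-a}{1+a}=O(\abs G)$ there, which gives the kernel bound by Laplace inversion.

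With $j=y'\one_{t>0}$, equation \eqref{bc} reads $2\phi-N(\eps\partial)j=bF_{p_0}$, and solving for $\phi$ gives \eqref{reflect}. Take $\alpha\in(0,\kappa]$ with $re^{2\alpha}<1$. Then
\[
\norm{e^{\alpha\cdot}\phi}_{L^2(0,t)}\le re^{2\alpha}\norm{e^{\alpha\cdot}\phi}_{L^2(-2,t)}+C\norm z_\eps ,
\]
so $\norm{e^{\alpha\cdot}\phi}_{L^2(-2,\infty)}\le C\norm z_\eps$. This is the decay of $w(t)$. The decay of $\sqrt\eps\,p(t)$ follows from \eqref{heat}, \eqref{heatbounds} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Nonexistence of invariant graphs}\label{nograph}

An invariant graph would split off a fast subsystem that is a rank-one perturbation of the heat equation. We show that for $a=1$ the full system has no eigenvalues suitable for such a subsystem. We use Lidskii's theorem \cite[Chapter 3]{Simon}: if $B$ is of trace class, with nonzero eigenvalues $\beta_n$ repeated according to algebraic multiplicity, then $\sum\abs{\beta_n}<\infty$, $\tr B=\sum\beta_n$ and $\det(I+B)=\prod(1+\beta_n)$.

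\begin{proof}[\textbf{Proof of Theorem \ref{thm2}(i)}]
Fix $\eps>0$, complexify the spaces, and suppose that the graph of $h$ is invariant. It is the kernel of $\Pi(w,p)=p-hw$. Hence $U(t)q=\Pi S_\eps(t)(0,q)$ is a strongly continuous semigroup on $L^2(0,1)$. Let $Q(\lambda)$ be the resolvent of its generator, and let $Q_0(\lambda)=(\lambda-A/\eps)^{-1}$. Two integrations by parts give
\begin{equation}\label{green}
D(\eps\lambda)\,(Q_0(\lambda)q)(0)=\eps\int_0^1\cosh\big(\sqrt{\eps\lambda}(1-x)\big)q(x)\,dx .
\end{equation}

\emph{Step 1: location of the eigenvalues.} Set $m(\lambda)=(1-e^{-2\lambda})/\lambda$ and $\Delta(\lambda)=2D(\eps\lambda)-bd\,m(\lambda)$. For large $\re\lambda$, the Laplace transform of the solution issued from $(0,q)$ is
\[
\hat\phi=\frac{bD(\eps\lambda)}{\Delta(\lambda)}(Q_0(\lambda)q)(0),\qquad \hat w=\hat\phi\,e^{\lambda\cdot},\qquad \hat p=Q_0(\lambda)q+d\,m(\lambda)G(\eps\lambda)\hat\phi\,\psi_{\eps\lambda}.
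\]
Since $Q(\lambda)q=\hat p-h\hat w$, there is $W_\lambda\in L^2(0,1)$ such that
\begin{equation}\label{rankone}
Q(\lambda)q=Q_0(\lambda)q+(Q_0(\lambda)q)(0)\,W_\lambda .
\end{equation}
Thus $Q(\lambda)$ is of trace class and $Q$ is meromorphic in the plane. Its poles are the eigenvalues $\lambda_n$ of the generator, which we repeat according to algebraic multiplicity.

By \eqref{green}, $\hat\phi$ extends holomorphically to $\{\Delta\ne0\}$. So does $\hat p$, because it solves $\eps\lambda\hat p-\hat p''=\eps q$ with the Cauchy data $\hat p(0)=2\hat\phi/b$ and $\hat p'(0)=2c\hat\phi/b$. Therefore $\Delta(\lambda_n)=0$, which implies $\abs{e^{-2\lambda_n}}\le Ce^{C\sqrt{\abs{\lambda_n}}}$. As $\re\lambda_n$ is bounded above, we obtain
\begin{equation}\label{parabola}
\abs{\re\lambda_n}\le C\big(1+\sqrt{\abs{\lambda_n}}\big).
\end{equation}

\emph{Step 2: there are infinitely many eigenvalues.} Let $\lambda\to+\infty$. The operator $Q(\lambda)-Q_0(\lambda)$ has rank at most one, and its norm is $O(1/\lambda)$ by the Hille--Yosida estimate. On the other hand, $\tr Q_0(\lambda)=\sum(\lambda+\nu_n/\eps)^{-1}\ge C^{-1}\lambda^{-1/2}$. Hence $\sum(\lambda-\lambda_n)^{-1}=\tr Q(\lambda)$ is not $O(1/\lambda)$, and the sum has infinitely many terms.

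\emph{Step 3: the determinant.} Fix a large real $\mu$ and let
\[
f(\lambda)=\det\big(I+(\lambda-\mu)Q(\mu)\big)=\prod_n\frac{\lambda-\lambda_n}{\mu-\lambda_n}.
\]
The operator $B=I+(\lambda-\mu)Q_0(\mu)$ has determinant $D(\eps\lambda)/D(\eps\mu)$, and $Q_0(\mu)B^{-1}=Q_0(\lambda)$. By \eqref{rankone} and the formula for the determinant of a rank-one perturbation,
\[
D(\eps\mu)f(\lambda)=D(\eps\lambda)\big[1+(\lambda-\mu)(Q_0(\lambda)W_\mu)(0)\big].
\]
It follows from \eqref{green} that $f(\lambda)=O(\abs\lambda)$ as $\lambda\to-\infty$.

However, \eqref{parabola} gives, for all real $\lambda$ and all large $n$,
\[
\abs[\Big]{\frac{\lambda-\lambda_n}{\mu-\lambda_n}}^2\ge1-\frac{(\mu-\re\lambda_n)^2}{\abs{\mu-\lambda_n}^2}\ge1-\frac C{\abs{\mu-\lambda_n}} .
\]
Since $\sum\abs{\mu-\lambda_n}^{-1}<\infty$, there is $n_0\ge2$ such that the product over $n>n_0$ is bounded away from zero on $\R$. Hence $\abs{f(\lambda)}\ge C^{-1}\abs\lambda^{n_0}$ as $\lambda\to-\infty$, a contradiction.
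\end{proof}

\section{Slow manifolds for small $\eps$}\label{small}

\subsection{Exact reduced order system}

When $a\ne1$, equation \eqref{bc} determines the incoming wave $\phi(t-2)$ from the outgoing wave and the heat trace. We use this to reconstruct a past for every wave state.

\begin{proposition}\label{manifold}
Let $a\ne1$. For \textup{(P)}, let $\gamma=\nu/\eps-C_0$ with $C_0$ fixed and large. For \textup{(V)}, make the assumptions of Theorem \ref{thm3}(iii), and let $\gamma=\kappa/\eps$ with $\kappa>0$ fixed and small. Then for small $\eps$ there is a linear operator $h_\eps:X\to L^2(0,1)$, with $\sqrt\eps\norm{h_\eps}\le C$, such that every solution satisfies
\begin{equation}\label{attract}
\norm{p(t)-h_\eps w(t)}\le Ce^{-\gamma t}\norm{p_0-h_\eps w_0},\qquad\forall t\ge0.
\end{equation}
Moreover, $\E(\eps,C)\le Ce^{-\gamma s}$.
\end{proposition}

\begin{proof}
We work in the space $L^2_\gamma$ with norm $\norm f_\gamma=\norm{e^{\gamma\cdot}f}_{L^2(-\infty,0)}$, and put $\sigma=\nu-\eps\gamma\in(0,\nu)$. By \eqref{heatbounds} and the bound on $g$,
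\begin{equation}\label{weighted}
\norm{g_\eps*f}_\gamma\le\frac C\sigma\norm f_\gamma,\qquad \norm{\cP[f](0)}\le\frac C{\sqrt{\eps\sigma}}\norm f_\gamma,\qquad \norm{F_q(\cdot+t)}_\gamma\le C\sqrt{\frac\eps\sigma}\,e^{-\gamma t}\norm q .
\end{equation}
The shift $(\Sigma f)(t)=f(t+2)\one_{t<-2}$ has norm $e^{-2\gamma}$.

Let $w\in X=L^2(-2,0)$ be extended by zero. The functions $\phi\in L^2_\gamma$ that equal $w$ on $(-2,0)$ correspond bijectively to the functions $\eta=y'\in L^2_\gamma$, through $\phi=(I-\Sigma)^{-1}(w-\Sigma\eta)$. We have $j=j_0+J\eta$, where
\[
j_0=\int_{-2}^0w,\quad (J\eta)(t)=-\int_t^0\eta\quad\text{for (P)},\qquad\qquad j_0=0,\quad J=I\quad\text{for (V)}.
\]
In the first case $\norm J\le1/\gamma$, so in both cases $\norm J\le C\sigma$. Given $F\in L^2_\gamma$, the equation $2\phi-(1-a)y'=bF+bd\,g_\eps*j$ on $(-\infty,0)$ is equivalent to
\begin{equation}\label{LP}
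(1-a)\eta+bd\,g_\eps*J\eta+2(I-\Sigma)^{-1}\Sigma\eta=2(I-\Sigma)^{-1}w-\frac{bd}cj_0-bF .
\end{equation}

The operator $\eta\mapsto(1-a)\eta+bd\,g_\eps*J\eta$ has a uniformly bounded inverse. For (P), its second term has norm at most $C/(\sigma\gamma)$, with $C$ independent of $C_0$, and $\sigma\gamma\to C_0\nu$. We choose $C_0$ so that this norm is below $\abs{1-a}/2$ for small $\eps$. For (V), the operator is conjugate to the causal multiplier with symbol $N(\eps\lambda-\kappa)$. Since $N\to1-a\ne0$ at infinity in $\re\lambda\ge-\nu/2$, the function $1/N$ is bounded on $\re\lambda\ge-\kappa$ for small $\kappa$.

As $\norm\Sigma\to0$, equation \eqref{LP} has a unique solution $\eta_{w,F}$ for small $\eps$. It is linear in $(w,F)$, and $\norm{\eta_{w,F}}_\gamma\le C(\norm w+\norm F_\gamma)$. We define
\[
h_\eps w=\cP[j_0+J\eta_{w,0}](0).
\]
Then $\sqrt\eps\norm{h_\eps}\le C$ by \eqref{heatbounds} and \eqref{weighted}.

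Take any solution of \eqref{system}, and extend $\phi$ and $j$ to negative times by means of $\eta_{w_0,0}$. Then \eqref{heat} holds with $q=p_0-h_\eps w_0$. For $t\ge0$, the function $y'(\cdot+t)$ belongs to $L^2_\gamma$ and solves \eqref{LP} with $w=w(t)$ and $F=F_q(\cdot+t)$. It is therefore $\eta_{w(t),0}+\eta_{0,F}$, and
\[
p(t)-h_\eps w(t)=e^{tA/\eps}q+\cP[J\eta_{0,F}](0).
\]
By \eqref{weighted}, the last term has norm at most $C\sigma^{-1}\norm Je^{-\gamma t}\norm q$. This proves \eqref{attract}.

Finally, let $\Phi w$ be the wave component of $S_\eps(T-s)(w,h_\eps w)$. By Lemmas \ref{emission} and \ref{velocity}, $\norm\Phi\le C$ and
\[
\norm{w(T)-\Phi w(s)}\le C\sqrt\eps\,\norm{p(s)-h_\eps w(s)}\le Ce^{-\gamma s}\norm z_\eps .\qedhere
\]
\end{proof}

This proves Theorem \ref{thm3}(iii).

\subsection{Optimality}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
After Proposition \ref{manifold}, only the lower bound remains. The function $\mu D(\mu)$ has simple zeros at $0$ and $-\nu$. Thus the equation $(1-a)\mu D(\mu)=-\eps bd$ has real roots $\mu_0=O(\eps)$ and $\mu_1=-\nu+O(\eps)$, and $D(\mu_1)=O(\eps)$. For $0\le t\le s$ set
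\[
p(t)=e^{\mu_1(t-s)/\eps}\psi_{\mu_1}-\frac{D(\mu_1)}{D(\mu_0)}e^{\mu_0(t-s)/\eps}\psi_{\mu_0},\qquad y(t)=\frac{p_x(1,t)}d .
\]
Then $p$ solves the heat equation with input $y$. Moreover, $y(s)=0$ and $-(1-a)y'=bp(0,\cdot)$. Put $\phi=0$ on $(s-2,s)$ and $\phi(t-2)=-y'(t)$ for $0<t<s$. Both \eqref{wave} and \eqref{bc} hold on $(0,s)$, so we have a solution with
\[
w(s)=0,\qquad\norm z_\eps\le C\sqrt\eps\,e^{\nu s/\eps},\qquad p(s)=\psi_{-\nu}+O(\eps).
\]
Since $F_{\psi_{-\nu}}(t)=e^{-\nu t/\eps}$, Lemma \ref{emission}, applied from time $s$, gives $\norm{w(T)}\ge C^{-1}\sqrt\eps-C\eps$. We normalize $z$ and apply Lemma \ref{duality}(i) with $M=\infty$.
\end{proof}

\section{Limits of the Tikhonov approximation}\label{tikh}

\subsection{Boundary-layer system}

For $a=1$ the wave state records the trace $p(0,\cdot)$ and not the input that produced it. The next lemma will show that a record of precision $e^{-L}$ reveals this input only up to a delay of about $1/(\pi L)$ in the fast time.

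\begin{lemma}\label{delay}
Let $\kappa\in\{0,\nu/2\}$ and $G_\kappa=G(\cdot-\kappa)$. For large $L$ there are a number $\ell>0$, with $\pi L\ell\to1$ as $L\to\infty$, and a function $\Theta\in H^\infty$, real on $(0,\infty)$, such that
\begin{itemize}
\item[(a)] $\abs\Theta\le\min\{1,e^L\abs{G_\kappa}\}$ on $\re\lambda>0$;
\item[(b)] $G_\kappa/\Theta\in H^\infty$, and $\abs{G_\kappa/\Theta}(1-\abs\Theta^2)\le e^{-L}$ on the imaginary axis;
\item[(c)] $\abs{\Theta(i\omega)-e^{-i\omega\ell}}\le CL^{-5/3}\abs\omega$ for $\omega\in\R$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $m(\omega)=(-\log\abs{G_\kappa(i\omega)}-L)_+$. By \eqref{Gasym} and monotonicity, $m$ vanishes exactly on an interval $[-\Omega,\Omega]$, with $\sqrt{\Omega/2}=L+O(\log L)$. Let $\Theta$ be the outer function with boundary modulus $e^{-m}=\min\{1,e^L\abs{G_\kappa}\}$, and define $\ell$, by
\[
\Theta(\lambda)=\exp\Big(-\frac2\pi\int_\Omega^\infty\frac{\lambda\,m(\xi)}{\lambda^2+\xi^2}\,d\xi\Big),\qquad \ell=\frac2\pi\int_\Omega^\infty\frac{m(\xi)}{\xi^2}\,d\xi .
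\]
The function $\log\abs\Theta$ is the Poisson integral of its boundary values. The same is true of
\[
\log\abs{G_\kappa(\lambda)}=\log G(-\kappa)-\sum_n\log\abs{1+\lambda/(\nu_n-\kappa)},
\]
by monotone convergence. Hence (a) and (b) follow from the boundary identity $\abs{G_\kappa/\Theta}=\max\{\abs{G_\kappa},e^{-L}\}$. By \eqref{Gasym},
\[
\ell=\frac2\pi\cdot\frac{2\sqrt{\Omega/2}-L+O(\log L)}\Omega=\frac{1+o(1)}{\pi L}.
\]
For $\abs\omega\le\Omega/2$, the number $\log\Theta(i\omega)$ is imaginary and
\[
\abs{\log\Theta(i\omega)+i\omega\ell}=\frac2\pi\abs\omega^3\int_\Omega^\infty\frac{m(\xi)\,d\xi}{\xi^2(\xi^2-\omega^2)}\le\frac{4\ell\abs\omega^3}{3\Omega^2}\le CL^{-5}\abs\omega^3 .
\]
For $\abs\omega>\Omega/2$ we have $L^{-5}\abs\omega^3\ge2$. Thus $\abs{\Theta(i\omega)-e^{-i\omega\ell}}\le\min\{2,CL^{-5}\abs\omega^3\}$ for all $\omega$, which implies (c).
\end{proof}

An input $Y$ applied for $\tau<0$ leaves behind the output
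\[
\Gamma Y(\tau)=\int_{-\infty}^0g(\tau-\sigma)Y(\sigma)\,d\sigma,\qquad\tau>0.
\]
We split this integral at $-\ell$ and use $\abs g+\abs{g'}\le Ce^{-\nu\tau}$ to get
\begin{equation}\label{hankel}
\Big|\Gamma Y(\tau)-g(\tau)\int_{-\ell}^0Y\Big|\le Ce^{-\nu\tau}\Big(\ell^2\sup_{[-\ell,0]}\abs Y+\norm{e^{\nu\cdot/2}Y}_{L^2(-\infty,-\ell)}\Big).
\end{equation}

\subsection{Full system with $a=1$}

Here \eqref{bc} reduces to $2\phi=bp(0,\cdot)$. We pass to the fast time by
\begin{equation}\label{scale}
y(s+\eps\tau)=\sqrt\eps\,Y(\tau),\qquad\tau\le0,
\end{equation}
which preserves the $L^2$ norm of the derivative. By \eqref{heat},
\begin{align}
\tfrac2b\,\phi(s+\eps\tau)&=F_q(s+\eps\tau)+d\sqrt\eps\,(g*Y)(\tau), && -s/\eps<\tau<0,\label{past}\\
F_{p(s)}(\eps\tau)&=F_q(s+\eps\tau)+d\sqrt\eps\,\Gamma Y(\tau), && \tau>0.\label{future}
\end{align}
Observe also that
\begin{equation}\label{const}
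\frac{\abs{bd}}2\,\norm g_{L^2}\frac{\ell^{3/2}}{\sqrt{12}}=(K+o(1))L^{-3/2}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}(ii)}]
\emph{Step 1: an almost invisible input.} Apply Lemma \ref{delay} with $\kappa=0$ and $L=\log M+2\log\log M$. Let
\[
Y_+(\tau)=\sqrt3\,\ell^{-3/2}\tau(\ell-\tau)\one_{[0,\ell]}(\tau),\qquad\text{so that}\qquad \norm{Y_+'}_{L^2}=1,\quad\int Y_+=\frac{\ell^{3/2}}{\sqrt{12}} .
\]
Define the real function $V=\Theta(\partial)^*Y_+$. By (a), $\norm{V'}_{L^2}\le1$. On the imaginary axis,
\[
G\overline\Theta=\frac G\Theta-\frac G\Theta\big(1-\abs\Theta^2\big).
\]
The first multiplier on the right is causal, and $Y_+$ vanishes on $(-\infty,0)$. So (b) gives
\[
\norm{g*V}_{L^2(-\infty,0)}\le e^{-L}\norm{Y_+}_{L^2}.
\]
By (c), the remainder $r=V-Y_+(\cdot+\ell)$ satisfies $\norm r_{L^2}\le CL^{-5/3}$. Since $\norm{r'}_{L^2}\le2$, we also have $\sup\abs r\le CL^{-5/6}$. Hence $\alpha=V(0)/V(-\ell/2)$ is $O(L^{-1/3})$. The function $Y=V-\alpha V(\cdot-\ell/2)$ then satisfies
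\begin{gather*}
Y(0)=0,\qquad\norm{Y'}_{L^2}\le1+o(1),\qquad\sup\abs Y\le C\sqrt\ell,\qquad\norm{g*Y}_{L^2(-\infty,0)}\le e^{-L},\\
\norm Y_{L^2(-\infty,-\ell)}\le CL^{-5/3},\qquad\int_{-\ell}^0Y=\frac{\ell^{3/2}}{\sqrt{12}}+O(L^{-11/6}).
\end{gather*}
By \eqref{hankel},
\begin{equation}\label{GammaY}
\Gamma Y(\tau)=\frac{\ell^{3/2}}{\sqrt{12}}\,g(\tau)+O\big(L^{-5/3}e^{-\nu\tau}\big).
\end{equation}

\emph{Step 2: lower bound.} Define $y$ on $(-\infty,s]$ by \eqref{scale}, and let $p=\cP[y]$. Then $q=0$ and $\norm{p_0}\le C\sqrt\eps$. We define $\phi$ on three disjoint intervals by
\[
\phi=\tfrac b2\,p(0,\cdot)\ \text{ on }(0,s),\qquad \phi=-\frac1{2-s}\int_0^s\phi\ \text{ on }(s-2,0),\qquad\phi(t-2)=\phi(t)-y'(t)\ \text{ for }0<t<s .
\]
On $[0,s]$ the function $\int_{t-2}^t\phi$ has derivative $y'$ and vanishes at $s$, so it equals $y$. We have thus built a solution of \eqref{system} on $[0,s]$, and we continue it to later times. By \eqref{past},
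\[
\norm{w(s)}\le C\eps e^{-L},\qquad\norm z_\eps\le1+o(1).
\]
We apply Lemma \ref{emission} from time $s$ and use \eqref{future}, \eqref{GammaY} and \eqref{const}. This gives
\[
\norm{w(T)}\ge\frac{\abs{bd}}2\,\eps\norm{\Gamma Y}_{L^2(0,(T-s)/\eps)}-C\eps^{3/2}\norm{\Gamma Y}_{L^1}-C\eps e^{-L}=(K+o(1))\,\eps L^{-3/2}.
\]
Since $M\norm{w(s)}\le C\eps(\log M)^{-2}$ and $L\sim\log M$, Lemma \ref{duality}(i) yields the lower bound. No relation between $\eps$ and $M$ has been used.

\emph{Step 3: recovery of the input before time $-\ell$.} Assume from now on that $\eps\log M\to0$. Apply Lemma \ref{delay} with $\kappa=\nu/2$ and $L=\log M-\log\log M$. Take any solution with $\norm z_\eps=1$, and put $\delta=\norm{w(s)}/\eps$. Extend $y$ by the constant $y(0)$ to negative times, so that $\norm q\le C\eps^{-1/2}$, and define $Y$ by \eqref{scale}. By \eqref{wave},
\begin{equation}\label{apriori}
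\norm{Y'}_{L^2(-\infty,0)}\le1+\delta,\qquad\abs{Y(0)}\le\sqrt2\,\delta .
\end{equation}
Thus the even extension $Y_\kappa$ of $e^{\kappa\tau}Y(\tau)$, $\tau\le0$, belongs to $H^1(\R)$, and $\norm{Y_\kappa'}_{L^2}\le C(1+\delta)$.

On $(-\infty,0)$ we have $G_\kappa(\partial)Y_\kappa=e^{\kappa\tau}(g*Y)$. For $\tau<-s/\eps$, the function $g*Y$ is a constant of size $O(\eps^{-1/2})$. For $-s/\eps<\tau<0$ we use \eqref{past} and \eqref{heatbounds}. Together these give
\[
\norm{G_\kappa(\partial)Y_\kappa}_{L^2(-\infty,0)}\le C\delta+C\eps^{-1}e^{-\kappa s/\eps}.
\]
By (a), the multiplier $\Theta/G_\kappa$ is causal, with norm at most $e^L$. Using (c) and $\eps L\to0$, we obtain
\begin{equation}\label{recover}
\norm{Y_\kappa}_{L^2(-\infty,-\ell)}\le\norm{\Theta(\partial)Y_\kappa}_{L^2(-\infty,0)}+CL^{-5/3}\norm{Y_\kappa'}_{L^2}\le C\big(e^L\delta+L^{-5/3}\big).
\end{equation}

\emph{Step 4: upper bound.} We apply the first inequality of Lemma \ref{trace} on $[-\ell-L^{-5/3},-\ell]$ and the second on $[-\ell,0]$. With \eqref{apriori} and \eqref{recover}, they give
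\[
\abs{Y(-\ell)}\le C\big(L^{5/6}e^L\delta+L^{-5/6}\big),\qquad\Big|\int_{-\ell}^0Y\Big|\le\frac{\ell^{3/2}}{\sqrt{12}}+C\big(e^L\delta+L^{-11/6}\big).
\]
Also $\sup_{[-\ell,0]}\abs Y\le C(\delta+\sqrt\ell)$. By \eqref{hankel},
\[
\abs{\Gamma Y(\tau)}\le\frac{\ell^{3/2}}{\sqrt{12}}\abs{g(\tau)}+C\big(e^L\delta+L^{-5/3}\big)e^{-\nu\tau}.
\]
We insert this in \eqref{future} and apply Lemma \ref{emission} from time $s$. The contribution of $F_q$ is $O(e^{-\nu s/\eps})=o(\eps L^{-3/2})$, and the $L^1$ term has an additional factor $\sqrt\eps$. By \eqref{const} and homogeneity,
\[
\norm{w(T)}\le Ce^L\norm{w(s)}+(K+o(1))\,\eps L^{-3/2}\norm z_\eps
\]
for all $z$, with $o(1)$ independent of $z$. For large $M$ we have $Ce^L\sqrt{1+L}\le M$. Lemma \ref{duality}(ii) with $\theta=1/L$ completes the proof.
\end{proof}

\subsection{Full system with velocity coupling}

We first identify the incoming waves that produce no reflection while they arrive.

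\begin{lemma}\label{kernel}
Let $\abs{bd}<ac$. A real function $\xi\in L^2(\R)$ supported in $(-\infty,0]$ satisfies $R(\partial)\xi=0$ on $(-\infty,0)$ if and only if $\xi\in\cK$.
\end{lemma}

\begin{proof}
In $\re\lambda>0$, the functions $R$ and $N$ have the same zeros. There are finitely many, because $N\to1-a$ at infinity and $N=bdG$ has none when $a=1$. Moreover, $R$ is holomorphic across the imaginary axis and $\log\abs{R(\lambda)}=o(\lambda)$ as $\lambda\to+\infty$. Its inner factor is therefore the finite Blaschke product $B$ formed with these zeros. By Beurling's theorem, the closure of $RH^2$ in the Hardy space $H^2$ is $BH^2$; see \cite[Chapter II]{Garnett}.

For $f\in L^2(0,\infty)$ we have
\[
\int_0^\infty(R(\partial)\xi)(-\sigma)f(\sigma)\,d\sigma=\int_0^\infty\xi(-\sigma)(R(\partial)f)(\sigma)\,d\sigma .
\]
Hence the condition on $\xi$ says that $\xi(-\cdot)$ annihilates every function whose Laplace transform lies in $BH^2$. This annihilator is spanned by the functions $\sigma^ne^{-\lambda\sigma}$, with $\lambda$ and $n$ as in the definition of $\cK$.
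\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
Stability was proved in Lemma \ref{velocity}, and (iii) in Proposition \ref{manifold}.

\emph{Lower bound in (i).} Let $\xi\in\cK$ have norm $1$, and put $v(t)=\eps^{-1/2}\xi((t-s)/\eps)$ for $t\in\R$. Choose the data $\phi(t-2)=v(t)$ for $0<t<2$ and $p_0=-\cP[v](0)$. Since $\xi$ decays exponentially, $\norm z_\eps\to1$. We use \eqref{heat} with $j=\phi\one_{t>0}-v$ on $(-\infty,2)$, so that $q=0$. Equation \eqref{bc} becomes
\[
\big(2-N(\eps\partial)\big)(\phi\one_{t>0})=-N(\eps\partial)v\qquad\text{on }(0,2).
\]
This also holds for $t<0$, where both sides vanish by Lemma \ref{kernel}. Thus $\phi=-R(\eps\partial)v$ on $(0,2)$. It follows that $w(s)=0$ and $\norm{w(T)}\to\norm{R(\partial)\xi}_{L^2}$. By Lemma \ref{duality}(i), $\liminf_{\eps\to0}\E(\eps,\infty)\ge\rho$.

\emph{Upper bound in (i).} By Lemma \ref{duality}(ii), it is enough to find, for each $\theta>0$, a number $m$ such that
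\[
\norm{w(T)}\le m\norm{w(s)}+(\rho+\theta)\norm z_\eps
\]
for all $z$ and all small $\eps$. If there is none, we can find $\eps_n\to0$ and solutions with $\norm{z_n}_{\eps_n}=1$ and $\norm{w_n(T)}>n\norm{w_n(s)}+\rho+\theta$. Lemma \ref{velocity} then gives $w_n(s)\to0$.

Set $\xi_n(\tau)=\sqrt{\eps_n}\,\phi_n(s-2+\eps_n\tau)$ if $0<s+\eps_n\tau<2$, and $\xi_n(\tau)=0$ otherwise. Then $\norm{\xi_n}_{L^2(\R)}\le1$ and $\norm{\xi_n}_{L^2(0,\infty)}\le\norm{w_n(s)}\to0$. Along a subsequence, $\xi_n$ converges weakly to some $\xi$ supported in $(-\infty,0]$, of norm at most $1$. The last term in \eqref{reflect} has norm $O(e^{-\kappa s/(2\eps_n)})$ in $L^2(s/2,\infty)$. Therefore
\[
\sqrt{\eps_n}\,\phi_n(s+\eps_n\cdot)=-R(\partial)\xi_n+o(1)\qquad\text{in }L^2\Big(-\frac s{2\eps_n},\frac{2-s}{\eps_n}\Big).
\]
For $\tau<0$ the left-hand side tends to zero in norm. So $R(\partial)\xi=0$ on $(-\infty,0)$, and $\xi\in\cK$. By the kernel bound in Lemma \ref{velocity}, the part of $R(\partial)$ that maps $L^2(-\infty,0)$ to $L^2(0,\infty)$ is Hilbert--Schmidt, hence compact. We conclude that
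\[
\limsup_n\norm{w_n(T)}\le\lim_n\norm{R(\partial)\xi_n}_{L^2(0,\infty)}=\norm{R(\partial)\xi}_{L^2}\le\rho,
\]
a contradiction.

\emph{Proof of (ii).} Since $R(i\omega)\ne0$ almost everywhere, $\rho>0$ exactly when $\cK\ne\{0\}$. If $1$ lies strictly between $a$ and $a-bd/c$, then $N(0)$ and $N(+\infty)$ have opposite signs, so $N$ has a zero $\lambda_0>0$. For any such zero, the choice $\xi=\sqrt{2\lambda_0}\,e^{\lambda_0\tau}\one_{\tau<0}$ gives
\begin{equation}\label{poisson}
1>\rho^2\ge\frac1\pi\int_\R\abs{R(i\omega)}^2\frac{\lambda_0}{\lambda_0^2+\omega^2}\,d\omega .
\end{equation}
Now let $bd=c(a-a^{-1})$ and $a\to\infty$, and put $\beta=\sum_n\nu_n^{-1}$. The product formula for $D$ shows that $N(\lambda/a)\to1-\beta\lambda$ locally uniformly. We can thus choose $\lambda_0$ with $a\lambda_0\to1/\beta$, and $R(i\omega/a)\to(1-i\beta\omega)/(1+i\beta\omega)$, which has modulus $1$. We replace $\omega$ by $\omega/a$ in \eqref{poisson}, and dominated convergence gives $\rho\to1$.
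\end{proof}

\section{Conclusions and open problems}\label{concl}

The accuracy that closed wave models can reach is governed by whether the outgoing wave determines the incoming one in a stable way. For (P) with $a\ne1$ it does, and the best error is exponentially small. For (P) with $a=1$ the reconstruction is a sideways heat problem, and the order $\eps$ of the reduced order system cannot be improved by uniformly Lipschitz models. For (V) with $\abs{bd}<ac$, a zero of the reflection coefficient $R$ in the open right half-plane prevents convergence on the energy ball altogether.

Our estimates of $\E$ concern finite-energy data during the first round trip. For (P) with $a=1$, each reflection smooths the wave, and we have not determined the best error at later times or for smoother data. We have also not proved the upper bound in Theorem \ref{thm2}(ii) without the condition $\eps\log M\to0$. Finally, the transition between Theorems \ref{thm1} and \ref{thm2}, where $a\to1$ together with $\eps\to0$, remains to be described.

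\appendix
\section{Two elementary lemmas}

The first lemma relates $\E$ to inequalities for solutions. Part (i) is the usual symmetry argument of optimal recovery \cite{MR}, and part (ii) is a form of Douglas' factorization lemma \cite{Douglas}.

\begin{lemma}\label{duality}
\textup{(i)} If $\norm z_\eps\le1$, then $\E(\eps,M)\ge\norm{w(T)}-M\norm{w(s)}$, with the convention $\infty\cdot0=0$.

\textup{(ii)} Suppose that $\norm{w(T)}\le m\norm{w(s)}+r\norm z_\eps$ for all $z$, and let $\theta>0$. Then some linear map $\Phi$ of norm at most $m\sqrt{1+1/\theta}$ has error at most $r\sqrt{1+\theta}$ in \eqref{error}.
\end{lemma}

\begin{proof}
(i) If $\Phi$ has error $e$, testing it on $\pm z$ gives $2\norm{w(T)}\le2e+\norm{\Phi(w(s))-\Phi(-w(s))}$.

(ii) Let $m'=m\sqrt{1+1/\theta}$ and $r'=r\sqrt{1+\theta}$. Then $\norm{w(T)}^2\le\norm{m'w(s)}^2+\norm{r'z}_\eps^2$. So $(m'w(s),r'z)\mapsto w(T)$ is a linear contraction on a subspace of a product of Hilbert spaces. We extend it by continuity and by orthogonal projection to a contraction $(B_1,B_2)$ on the whole product. Then $w(T)=m'B_1w(s)+r'B_2z$, and we take $\Phi=m'B_1$.
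\end{proof}

\begin{lemma}\label{trace}
Let $I=[\alpha,\beta]$ have length $l$, and let $Y\in H^1(I)$. Then
\[
\sup_I\abs Y\le l^{-1/2}\norm Y_{L^2(I)}+l^{1/2}\norm{Y'}_{L^2(I)},\qquad
\Big|\int_IY-\frac l2\big(Y(\alpha)+Y(\beta)\big)\Big|\le\frac{l^{3/2}}{\sqrt{12}}\norm{Y'}_{L^2(I)} .
\]
\end{lemma}

\begin{proof}
For the first inequality, compare $Y$ with its mean value. In the second, the quantity inside the absolute value equals $-\int_I(\tau-\frac{\alpha+\beta}2)Y'(\tau)\,d\tau$, and we apply the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
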